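\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\re}{\operatorname{Re}}
\makeatletter
\newcommand{\tagsleft}{\tagsleft@true}
\makeatother

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\textbf{Phase Slips in Multilevel Filtering with Light Schr\"odinger Bridges}}

\vspace{0.6cm}

\textbf{Abstract}

\vspace{0.2cm}
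\begin{minipage}{0.9\textwidth}
The light filter of Beh, Del Moral and Jasra moves its particles with Schr\"odinger bridges instead of resampling them. At a fixed observation time, this lowers the variance of the multilevel increments from order $\Delta$ to order $\Delta^2$, with $\Delta$ the time step. We ask how long the gain lasts, and find that the topology of the manifolds carrying the filter can put an end to it. When the sampler winds once around a circle, two particles driven by the same random numbers slip apart with probability of order at least $\Delta$, on average over any window of $C\log(1/\Delta)$ observations. For an Ornstein--Uhlenbeck signal with a range sensor near its center, the time-averaged variance is then of exact order $\Delta$, even with exact bridges and a smooth sampler. Changing the sampler is no cure: as the observations become frequent, the best long-run rate over all non-anticipating couplings of the two particles tends to one. Finally, we show that pooling the bridges of a bounded number of particles restores the order $\Delta^2$ uniformly in time, on changing products of spheres, with no weights and no change in the law of a particle.
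\end{minipage}
\end{center}

\section{Introduction}

A multilevel filter estimates the current state of a diffusion from differences between particle systems that use consecutive time steps. Its efficiency is governed by the rate $\beta$ at which the variance of these differences decreases with the step \citep{giles,jklz}. For the Euler scheme, an error $\epsilon$ costs $\epsilon^{-2}$ when $\beta>1$ and $\epsilon^{-2}|\log\epsilon|^2$ when $\beta=1$. Beh, Del Moral and Jasra \citep{bdj} show, under a nondegeneracy condition, that maximally coupled resampling is limited to $\beta=1$, because it occasionally separates two coupled particles by a distance of order one. Their light filter has no resampling, and reaches $\beta=2$ at a fixed observation time. A filter, however, is meant to run for a long time.

We begin with the model and the light filter. We then state our two questions, discuss earlier work, and list our results.

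\subsection{Range observations}\label{sec:model}

We identify $\R^2$ with $\Cx$, with $\langle z,w\rangle:=\re(z\bar w)$. The signal is the Ornstein--Uhlenbeck process
\begin{equation}\label{eq:ou}
 dX_t=(-\zeta+i\omega)X_t\,dt+\sigma\,dW_t,\qquad \zeta,\sigma>0,\quad|\omega|\le\zeta .
\end{equation}
A sensor at $o\in\Cx$ records $r_n=|X_n-o|$ without noise at the integer times. The filter $\pi_n$ therefore lives on the circle $\M_n$ of center $o$ and radius $r_n$. The initial law is uniform on a circle $\M_0$ of center $o$.

At level $l$, the Euler scheme with step $\Delta_l:=2^{-l}$ gives $X_n=F_lX_{n-1}+\tau_l\nu_n$, with $\nu_n$ standard Gaussian and
\begin{equation}\label{eq:euler}
 F_l=\big(1+(-\zeta+i\omega)\Delta_l\big)^{1/\Delta_l},\qquad
 \tau_l^2=\frac{\sigma^2(1-|F_l|^2)}{2\zeta-(\zeta^2+\omega^2)\Delta_l}.
\end{equation}
We write $\Delta$ for $\Delta_l$, and a tilde marks the objects of level $l-1$. The signal is contracting, so that two Euler schemes driven by one Brownian path stay within $O(\Delta)$ in $L^2$ at all times.

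\subsection{The light filter and its twins}

The light filter moves a particle from $\M_{n-1}$ to $\M_n$ by a draw from a Schr\"odinger bridge, fitted in a parametric family \citep{korotin,aramayo}. The draw inverts a distribution function at a uniform variable. In the synchronous coupling, a particle $X_n$ of level $l$ and its twin $\tilde X_n$ of level $l-1$ start at the same point and use the same uniform variables.

Throughout, the data and the fits are taken as given. This covers fits computed on an independent cloud, by conditioning, and the ideal case of exact bridges. The $N$ pairs of twins are then independent. Summed over the two coordinates, the variance of the increment at time $n$ is $V_l(n)/N$, where
\[
 V_l(n):=\E|X_n-\tilde X_n|^2-|\E(X_n-\tilde X_n)|^2 .
\]
We also use the time average $\bar V_l(m):=m^{-1}\sum_{n=0}^{m-1}V_l(n)$.

\subsection{Objective}

The bound of \citep[\S4.2]{bdj} is $\mathsf C_n\Delta^2$, with a constant that may grow geometrically in $n$. Suppose that everything else is favorable: the signal contracts, the filter forgets its initial law, the sampler is smooth, and the fits of the two levels stay within $O(\Delta)$ forever. We ask two questions.
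\begin{enumerate}
\item[(i)] Does the rate $\beta=2$ then hold uniformly in time?
\item[(ii)] If not, can it be restored without weights, at a cost linear in $N$?
\end{enumerate}

\subsection{Related work}

The variance bounds for bridge-based multilevel filters \citep{bdj,zhao} and for Wasserstein-coupled resampling \citep{ballesio} hold at a fixed time. Jasra and Yu \citep{jasrayu} bound the asymptotic variance of two coupled particle filters uniformly in time, by $O(\Delta)$ and by almost $O(\Delta)$. For ergodic diffusions without data, Fang and Giles \citep{fang} obtain $O(n\Delta^2)$ by attracting the two paths to each other and correcting with a weight. The lower bound of \citep[\S4.3]{bdj} concerns resampling, and we know of none for the light filter.

Our mechanism has antecedents in random dynamics. Moment stability of a stochastic flow constrains the topology of the manifold \citep{li,elworthy}, since a noncontractible loop cannot shrink. Random linear recursions have power tails \citep{kesten}. Phase slips between detuned oscillators under common noise are known in physics \citep{goldobin,dolmatova}. It is also known that synchronization depends on the choice of noise for a given transition law \citep{gess}. We need more than these works provide, namely matching bounds over logarithmic windows, for kernels that change arbitrarily with the data and without assuming a difference of mean frequencies. The non-anticipating couplings of Section~\ref{sec:online} are those of bicausal optimal transport \citep{moulos}.

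Treating a whole cloud as one mixture is the idea of marginal particle filters \citep{klaas}. It has been used to make a filter continuous in its parameters \citep{malik} and to couple two filters \citep{jasrayu}. Our remedy applies this idea to groups of bounded size.

\subsection{Contributions and structure}

The answer to (i) is no, and the answer to (ii) is yes. The key observation is that a map of degree one cannot contract a circle on average. In a suitable coordinate, the gap between nearby twins is then a martingale, up to a deterministic drift. The discretization keeps feeding this martingale, and it can only be discharged through gaps of order one. Our contributions are the following.
\begin{itemize}
\item We prove that the twins are separated by a distance of order one with probability at least $c\Delta$, on average over every window of $C\log(1/\Delta)$ observations in which the sampler winds. The number of mixture components is arbitrary. The length of the window is sharp, and so is the order $\Delta$ for monotone samplers (Theorem~\ref{thm:slip}).
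\item We verify all the conditions for exact bridges and a sensor near the origin, which gives $\bar V_l(m)\asymp\Delta_l$ with no assumption on the bridges (Theorem~\ref{thm:exact}).
\item We show that no other way of coupling two twins step by step removes the obstruction: with frequent observations, the best long-run rate tends to one (Theorem~\ref{thm:online}).
\item We introduce a pooled light filter, whose increments have variance $O(\Delta^2/N)$ uniformly in time on changing products of spheres (Theorem~\ref{thm:pool}).
\end{itemize}
Section~\ref{sec:circle} describes the bridges on circles, Section~\ref{sec:analysis} contains the long-time analysis, and Section~\ref{sec:pool} presents the pooled filter. Section~\ref{sec:discussion} states the limits of the results. The estimates on exact bridges are in the appendices.

\section{Light Schr\"odinger Bridges between Circles}\label{sec:circle}

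This section writes the bridge and its sampler in angles. It then proves a rigidity property, which says that the two levels cannot be identified by a small change of coordinate. We write $\T:=\R/2\pi\mathbb Z$ and $\osc(\phi):=\sup\phi-\inf\phi$. The constants $c,C>0$ and $\varrho\in\,]0,1[$ may change from line to line, and never depend on the level or on the time.

\subsection{The bridge kernel}

Between the points $o+r_{n-1}e^{ix}$ and $o+r_ne^{iy}$, the level-$l$ transition density is proportional to
\begin{equation}\label{eq:k}
 k_n(x,y):=\exp\big\{\langle a_ne^{ix},e^{iy}\rangle+\langle b_n,e^{iy}-\gamma_ne^{ix}\rangle\big\},
\end{equation}
where
\[
 a_n:=\frac{F_l\,r_{n-1}r_n}{\tau_l^2},\qquad b_n:=\frac{r_n(F_l-1)\,o}{\tau_l^2},\qquad \gamma_n:=\frac{F_l\,r_{n-1}}{r_n}.
\]
The level-$l$ filter satisfies $\pi_n(y)\propto\int\pi_{n-1}(x)k_n(x,y)\,dx$. A bridge multiplies $k_n$ by a function of $y$ and normalizes. Its conditional density thus has the form
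\begin{equation}\label{eq:p}
 p_\theta(x,y)\propto\exp\big\{\langle ae^{ix},e^{iy}\rangle+f(y)\big\},\qquad\theta=(a,f),\quad f(0)=0 .
\end{equation}
We write $P_\theta$ for the Markov operator, $\theta_n=(a_n,f_n)$ for the parameter at time $n$, and $P_n:=P_{\theta_n}$. For a light bridge with $K$ components, $e^{f_n(y)}$ is proportional to $\sum_{k\le K}\alpha_k\exp\langle b_n+\kappa_k,e^{iy}\rangle$, with fitted $\alpha_k>0$ and $\kappa_k\in\Cx$. For the exact bridge, $f_n$ is determined by $\pi_{n-1}P_n=\pi_n$.

The coefficient $a_n$ is not fitted, and its modulus differs between the levels. Indeed, by \eqref{eq:euler}, $\log(|F_l|/\tau_l^2)$ is a smooth function of $\Delta_l$ whose derivative at zero is
\[
 -\frac{\zeta^2+\omega^2}{2\zeta}-\frac{\zeta^2-\omega^2}{2}\coth\zeta<0 .
\]
For large $l$, whatever the data and the fits, we therefore have
\begin{equation}\label{eq:detune}
 \big|\log|\tilde a_n/a_n|\big|\ge c\Delta .
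\end{equation}

\subsection{The sampler and its degree}

The sampler of \citep[App.~C]{bdj} cuts the circle opposite the resultant $R_\theta(x):=\int e^{iy}p_\theta(x,y)\,dy$ and inverts the distribution function from there. Suppose that
\begin{equation}\label{eq:wind}
 \Lip(f):=\sup_{y\ne y'}\frac{|f(y)-f(y')|}{|e^{iy}-e^{iy'}|}<|a| .
\end{equation}
This says that the ancestor pulls harder than the potential. For a light bridge it holds when $\max_k|b_n+\kappa_k|<|a_n|$.

Pair a point $e^{iy}$ whose component along $ae^{ix}$ is $t>0$ with its mirror image, whose component is $-t$. The log-density at the first exceeds that at the second by at least $2t(|a|-\Lip(f))>0$. Hence $\langle R_\theta(x),ae^{ix}\rangle>0$, and the direction of the resultant is
\[
 m_\theta(x):=x+\arg a+\operatorname{Arg}\big(R_\theta(x)/(ae^{ix})\big),\qquad x\in\R,
\]
with $\operatorname{Arg}$ the principal argument. The sampler is the map $T_\theta$ defined by
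\begin{equation}\label{eq:T}
 \int_{m_\theta(x)-\pi}^{T_\theta(x,u)}p_\theta(x,y)\,dy=u,\qquad u\in[0,1].
\end{equation}
It has degree one: $T_\theta(x+2\pi,u)=T_\theta(x,u)+2\pi$. We take $\arg a_n\in[-\pi,\pi]$, and for $\arg\tilde a_n$ the nearest determination.

By the implicit function theorem, $T$ is twice continuously differentiable in $(\theta,x,u)$, for $\theta$ in the open subset \eqref{eq:wind} of $\Cx\times C^2(\T)$ and a local determination of $\arg a$. In particular, the discontinuities discussed in \citep{bdj} do not occur.

Let $z(y)$ be the derivative of $T_\theta(x,u)$ in a direction $(\dot\theta,v)$ of $(\theta,x)$, expressed as a function of the arrival point $y$. We call it the velocity field. Differentiating \eqref{eq:T} shows that $z\in C^1(\T)$ and that
\begin{equation}\label{eq:cont}
 \partial_y(p_\theta z)+v\,\partial_xp_\theta+\partial_\theta p_\theta[\dot\theta]=0 .
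\end{equation}

\subsection{A rigidity property}

The twins could stay close forever if their gap were a fixed function of their position. The next lemma rules this out. It holds for any potential because the ancestor enters \eqref{eq:p} only through the feature $ae^{ix}$, a structure emphasized in \citep{bdj}.

\begin{lemma}\label{lem:rigid}
Let $\theta=(a,f)$ and $\dot\theta=(\dot a,\dot f)$ belong to $\Cx\times C^1(\T)$, with $a\neq0$. Let $I$ be an open arc, $z\in C^1(I)$, and $v$ a real function on $\T$. Assume that, for almost every $x$, \eqref{eq:cont} holds on $I$ with $v=v(x)$ and with this same $z$. Then $\re(\dot a/a)=0$. If moreover $\dot\theta=0$ and $f$ is real-analytic and not constant, then $v=0$ almost everywhere.
\end{lemma}

\begin{proof}
Dividing \eqref{eq:cont} by $p_\theta$ gives, for some function $B$,
\begin{equation}\label{eq:rigid}
 z(y)\langle ae^{ix},ie^{iy}\rangle+\big\langle(iv(x)a+\dot a)e^{ix},e^{iy}\big\rangle-B(x)=-(z'+zf'+\dot f)(y).
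\end{equation}
Take differences between three values of $x$. Three points of a circle are not collinear, so that $z\cos$ and $z\sin$ agree on $I$ with trigonometric polynomials of degree at most one. Hence $z$ lies in the span of $1,e^{iy},e^{2iy}$ and in the span of $1,e^{-iy},e^{-2iy}$. Exponentials are linearly independent on $I$, so $z$ is constant.

The left side of \eqref{eq:rigid} is now $\langle w,e^{iy}\rangle-B(x)$, with $w:=\{i(v(x)-z)+\dot a/a\}ae^{ix}$. Thus $w$ does not depend on $x$. Since $\re(\dot a/a)=\re(we^{-ix}/a)$ for almost every $x$, we get $w=0$ and $\re(\dot a/a)=0$.

If $\dot\theta=0$, then $v=z$, and \eqref{eq:rigid} says that $zf'$ is constant on $I$. For $z\ne0$ and $f$ analytic, $f'$ would be constant on $\T$, hence zero.
\end{proof}

\section{Variance Analysis over Long Horizons}\label{sec:analysis}

Let $\xi_n$ and $\tilde\xi_n$ be the angles of the twins, and let $D_n\in\,]-\pi,\pi]$ represent $\tilde\xi_n-\xi_n$. Section~\ref{sec:sync} studies $D_n$ under the synchronous coupling. Section~\ref{sec:exact} specializes to exact bridges, and Section~\ref{sec:online} treats all non-anticipating couplings.

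\subsection{Phase slips of the synchronous coupling}\label{sec:sync}

Here $\xi_n=T_{\theta_n}(\xi_{n-1},U_n)$ and $\tilde\xi_n=T_{\tilde\theta_n}(\tilde\xi_{n-1},U_n)$ modulo $2\pi$, with independent uniform variables $U_n$. Let $\|\theta\|:=|a|+\|f\|_{C^3}$. We fix a constant $c_S$ and a compact set $\Theta\subset\Cx\times C^3(\T)$, each element of which satisfies \eqref{eq:wind} and has a real-analytic, nonconstant $f$. We consider the conditions
\begingroup\tagsleft
\begin{gather}
 \theta_n,\tilde\theta_n\in\Theta,\label{A}\tag{A}\\
 \|\tilde\theta_n-\theta_n\|\le c_S\Delta,\qquad\big|\log|\tilde a_n/a_n|\big|\ge\Delta/c_S .\label{B}\tag{B}
\end{gather}\endgroup
The first half of \eqref{B} is the closeness of the fits required in \citep{bdj}, and the second half is \eqref{eq:detune}. The upper bound also uses monotonicity:
\begingroup\tagsleft
\begin{gather}
 \parbox{0.8\textwidth}{For any $\theta=(a,f)\in\Theta$, we have $\partial_xT_\theta>0$, and $f$ is not invariant under a nontrivial rotation.}\label{Mo}\tag{M}
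\end{gather}\endgroup

\begin{theorem}\label{thm:slip}
There exist $c,C,d_0>0$, depending only on $(\Theta,c_S)$, such that the following holds for $\Delta\le d_0$.
\begin{enumerate}
\item[(i)] Assume \eqref{A} and \eqref{B} for $n_0<n\le n_0+m$, with $m\ge C\log(1/\Delta)$. Then, whatever the joint law of the twins at time $n_0$,
\[
 \frac1m\sum_{n=n_0}^{n_0+m-1}\Pb(|D_n|>d_0)\ge c\,\Delta .
\]
\item[(ii)] Assume \eqref{Mo}, and \eqref{A} and \eqref{B} for all $n\ge1$. If $\xi_0=\tilde\xi_0$, then for any $m\ge1$,
\[
 \frac1m\sum_{n=0}^{m-1}\E D_n^2\le C\Delta .
\]
\end{enumerate}
\end{theorem}

The logarithmic horizon is sharp. Starting from $\xi_0=\tilde\xi_0$, we have $|D_n|\le C^n\Delta$, so that no gap of order one appears before time $c\log(1/\Delta)$.

The proof uses two lemmas. In both, \eqref{A} and \eqref{B} hold for all $n\ge1$, and $\Delta$ is small, possibly zero. The first lemma builds a coordinate in which the lifted angle is a martingale, up to a deterministic drift. This is the usual corrector construction, and it is where the degree of the sampler is used.

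\begin{lemma}\label{lem:corr}
There exist periodic functions $h_n$ and real numbers $s_n$ such that $H_n(x):=x+h_n(x)$ satisfies
\begin{equation}\label{eq:harm}
 \E H_n\big(T_{\theta_n}(x,U_n)\big)=H_{n-1}(x)+s_n,\qquad x\in\R .
\end{equation}
The same holds at level $l-1$. Moreover $\|h_n\|_{C^2}+\|\tilde h_n\|_{C^2}\le C$ and $\|\tilde h_n-h_n\|_{C^1}\le C\Delta$.
\end{lemma}

\begin{proof}
Since the degree is one, $\mu_n(x):=\E T_{\theta_n}(x,U_n)-x$ is periodic. We have $\|\mu_n\|_{C^2}\le C$ and $\|\tilde\mu_n-\mu_n\|_{C^1}\le C\Delta$. The densities $p_\theta$ are bounded below on $\Theta$, so that $\osc(P_n\phi)\le\varrho\osc(\phi)$. The series
\[
 h_n(x):=\sum_{m>n}\big\{P_{n+1}\cdots P_{m-1}\mu_m(x)-P_{n+1}\cdots P_{m-1}\mu_m(0)\big\}
\]
is therefore uniformly bounded. It satisfies $h_{n-1}=\mu_n+P_nh_n-s_n$ for some constant $s_n$, which is \eqref{eq:harm}. As $P_n$ maps $L^\infty$ boundedly into $C^2$, we get $\|h_n\|_{C^2}\le C$.

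Up to an additive constant, $e_n:=\tilde h_n-h_n$ satisfies
\[
 e_{n-1}=(\tilde\mu_n-\mu_n)+(\tilde P_n-P_n)\tilde h_n+P_ne_n .
\]
Hence $\osc(e_{n-1})\le C\Delta+\varrho\osc(e_n)$. The functions $e_n$ are uniformly bounded and vanish at zero, so $\|e_n\|_\infty\le C\Delta$. The same identity then gives the bound in $C^1$.
\end{proof}

The second lemma says that, in this coordinate, two steps make the gap fluctuate by at least its own size, and by at least $\Delta$. Given $x,\tilde x\in\R$, let
\[
 y_1:=T_{\theta_{n+1}}(x,U_{n+1}),\qquad y_2:=T_{\theta_{n+2}}(y_1,U_{n+2}).
\]
Define $\tilde y_1,\tilde y_2$ from $\tilde x$ in the same way at level $l-1$, and set $\Xi:=\tilde H_{n+2}(\tilde y_2)-H_{n+2}(y_2)$.

\begin{lemma}\label{lem:nondeg}
There exist $c,d_0>0$ such that $\Var(\Xi)\ge cS^2$ whenever $S:=|\tilde x-x|+\Delta\le2d_0$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $S\to0$ and $\Var(\Xi/S)\to0$. We may take $x\in[0,2\pi]$. By compactness, Lemma~\ref{lem:corr} and the Arzel\`a--Ascoli theorem, we may assume that, for $j=1,2$,
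\[
 x\to x_0,\quad\theta_{n+j}\to\theta^{(j)},\quad\frac{\tilde x-x}S\to v_0,\quad\frac\Delta S\to\varepsilon,\quad\frac{\tilde\theta_{n+j}-\theta_{n+j}}S\to\dot\theta^{(j)}\ \text{in }\Cx\times C^2 .
\]
We may also assume that $H_{n+2}'\to\mathsf h$ and $e_{n+2}/S\to\mathsf e$ uniformly. Note that $|v_0|+\varepsilon=1$.

Let $z_1$ be the velocity field at $(\theta^{(1)},x_0)$ in the direction $(\dot\theta^{(1)},v_0)$. Let $z_2(y_1,\cdot)$ be the velocity field at $(\theta^{(2)},y_1)$ in the direction $(\dot\theta^{(2)},z_1(y_1))$. By the chain rule, $\Xi/S$ converges, uniformly in the two uniform variables, to
\[
 \mathsf h(y_2)\,z_2(y_1,y_2)+\mathsf e(y_2),
\]
where $(y_1,y_2)$ is now the limit path. This continuous function has variance zero under a positive density on $\T^2$, so it is constant.

Since $\int_\T\mathsf h=2\pi$, there is an arc $I$ on which $\mathsf h\ne0$. On $I$, the field $z_2(y_1,\cdot)$ does not depend on $y_1$. Lemma~\ref{lem:rigid}, with $v=z_1$, gives $\re(\dot a^{(2)}/a^{(2)})=0$. The second half of \eqref{B} then gives $\varepsilon=0$, and the first half gives $\dot\theta^{(1)}=\dot\theta^{(2)}=0$. By the second part of Lemma~\ref{lem:rigid}, $z_1\equiv0$. Then \eqref{eq:cont} gives $v_0\,\partial_xp_{\theta^{(1)}}(x_0,\cdot)\equiv0$, so $v_0=0$. This contradicts $|v_0|+\varepsilon=1$.
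\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slip}(i)]
We take $n_0=0$ and repeat the last parameters after time $m$, which does not affect the window. Decrease $d_0$ so that $|\tilde y_2-y_2|<\pi$ when $|\tilde x-x|+\Delta\le2d_0$, and let
\[
 Z_n:=D_n+\tilde h_n(\tilde\xi_n)-h_n(\xi_n).
\]
Let $x$ be a lift of $\xi_n$ and $\tilde x:=x+D_n$, so that $Z_n=\tilde H_n(\tilde x)-H_n(x)$. If $|D_n|\le d_0$, then $Z_{n+2}=\Xi$. By \eqref{eq:harm}, its conditional mean is $Z_n$ plus a deterministic number.

\emph{Removing the drift.} Take an independent copy of the pair of twins, marked by primes, and set
\[
 Y_j:=Z_{2j}-Z'_{2j},\qquad S_j:=|D_{2j}|+|D'_{2j}|+\Delta,\qquad B_j:=\{|D_{2j}|\vee|D'_{2j}|>d_0\}.
\]
Write $\E_j$ for the expectation given both histories up to time $2j$. We always have $|Y_j|\le CS_j$. Outside $B_j$, the deterministic drifts cancel, and Lemma~\ref{lem:nondeg} gives
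\begin{equation}\label{eq:mart}
 \E_jY_{j+1}=Y_j,\qquad\E_j(Y_{j+1}-Y_j)^2\ge cS_j^2,\qquad|Y_{j+1}|\le CS_j .
\end{equation}

\emph{A family of convex functions.} For $t>0$, let
\[
 \psi_t(y):=\big(\sqrt{t+|y|}-\sqrt t\big)^2,\qquad\Gamma_t(s):=t^{1/2}s^2(t+s)^{-3/2}.
\]
The function $\psi_t$ is $C^2$, and $0\le\psi_t(y)\le y^2/(t+|y|)$. Direct differentiation gives
\[
 \psi_t''(y)=\frac{t^{1/2}}{2(t+|y|)^{3/2}},\qquad-t\,\partial_t\psi_t(y)=\frac{t^{1/2}\,\psi_t(y)}{(t+|y|)^{1/2}}\le\Gamma_t(|y|).
\]
The function $\Gamma_t$ is increasing, $\Gamma_t(Cs)\le C^2\Gamma_t(s)$ for $C\ge1$, and $\Gamma_{t'}\le2^{3/2}\Gamma_t$ for $t/2\le t'\le t$. Taylor's formula and \eqref{eq:mart} give, outside $B_j$ and for every $t>0$,
\[
 \E_j\psi_t(Y_{j+1})-\psi_t(Y_j)\ge c_1\Gamma_t(S_j).
\]
For $\eta\le1$ and $t/(1+\eta)\le t'\le t$, integrating the bound on $\partial_t\psi_t$ gives
\[
 \psi_{t'}(Y_j)-\psi_t(Y_j)\le C_1\eta\,\Gamma_t(S_j).
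\]
Fix $\eta\in\,]0,1]$ with $C_1\eta\le c_1$.

\emph{Moving the scale.} Let $J:=\lfloor m/4\rfloor$ and $t_j:=\Delta(1+\eta)^{(j-J)_+}$. Consider the difference $\E_j\psi_{t_{j+1}}(Y_{j+1})-\psi_{t_j}(Y_j)$. On $B_j$ it is at least $-|Y_j|\ge-C$. Outside $B_j$ it is nonnegative, and for $j<J$ it is at least $c_1\Gamma_\Delta(\Delta)=:c_2\Delta$. Summing over $j<2J$ yields
\[
 c_2J\Delta-C\sum_{j<2J}\Pb(B_j)\le\E\psi_{t_{2J}}(Y_{2J})\le\frac{C}{\Delta(1+\eta)^J}.
\]
The right side is at most $c_2\Delta/2$ once $J\ge C\log(1/\Delta)$. Since $\Pb(B_j)\le2\Pb(|D_{2j}|>d_0)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slip}(ii)]
Let $T_{n,m}$ be the composition of the lifted random maps of level $l$ from time $n$ to time $m$. By construction, $H_n(x)=\lim_m\E\{T_{n,m}(x)-T_{n,m}(0)\}$, so $H_n$ is nondecreasing under \eqref{Mo}. Differentiating \eqref{eq:harm} then gives $H_{n-1}'\ge c\int_\T H_n'=2\pi c$.

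\emph{Fluctuations at every distance.} Let $\Xi_0$ be defined like $\Xi$, but with level $l$ used for both points. We claim that
\begin{equation}\label{eq:global}
 \Var(\Xi_0)\ge c\operatorname{dist}(\tilde x-x,2\pi\mathbb Z)^2 .
\end{equation}
For small distances this is Lemma~\ref{lem:nondeg} with $\Delta=0$. If it fails for the other distances, compactness gives limit parameters $\theta^{(1)}$ and $\theta^{(2)}=(a,f)$, distinct points $x,\tilde x$ of $\T$, and a $C^1$ limit $H$ with $H'\ge c$, such that $H(\tilde y_2)-H(y_2)$ is constant. Then $\tilde y_2=\Phi(y_2)$ for a fixed increasing diffeomorphism $\Phi$ of $\T$.

For each value of the first uniform variable, $\Phi$ maps $p_{\theta^{(2)}}(y_1,\cdot)$ to $p_{\theta^{(2)}}(\tilde y_1,\cdot)$. Hence
\[
 \langle ae^{i\tilde y_1},e^{i\Phi(y)}\rangle-\langle ae^{iy_1},e^{iy}\rangle+f(\Phi(y))+\log\Phi'(y)-f(y)
\]
does not depend on $y$. Differences between three values of $y_1$ show that $e^{iy}$ is a real-affine function of $e^{i\Phi(y)}$. An affine map of the plane that sends the unit circle onto itself is a linear isometry, so $\Phi(y)=y+t$ for some $t$.

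The display now shows that $e^{i(\tilde y_1-t)}-e^{iy_1}$ does not depend on $y_1$. It vanishes, since no nonzero translation preserves the circle. Thus $f(\cdot+t)-f$ is constant, hence zero, and $t=0$ in $\T$ by \eqref{Mo}. Then $\tilde y_1=y_1$ in $\T$, so that $p_{\theta^{(1)}}(x,\cdot)=p_{\theta^{(1)}}(\tilde x,\cdot)$ and $x=\tilde x$. This contradiction proves \eqref{eq:global}.

\emph{Counting the slips.} Let $\chi$ be the periodic Lipschitz function equal to $z(2\pi-z)$ on $[0,2\pi]$, and let $\mathcal W_n:=\chi(H_n(\tilde\xi_n)-H_n(\xi_n))$. Choose lifts of the twins with $0\le\tilde x-x<2\pi$. By monotonicity, $\Xi_0\in[0,2\pi]$. Its mean is $H_n(\tilde x)-H_n(x)$, so that, given the twins at time $n$,
\[
 \E\chi(\Xi_0)=\mathcal W_n-\Var(\Xi_0).
\]
Moving the second twin at level $l-1$ instead changes its endpoint by at most $C\Delta$. With \eqref{eq:global}, we get $c\,\E D_n^2\le\E\mathcal W_n-\E\mathcal W_{n+2}+C\Delta$. It remains to sum over $n<m$, using $\mathcal W_n\ge0$ and $\mathcal W_0+\mathcal W_1\le C\Delta$.
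\end{proof}

\paragraph{From gaps to variances.} Suppose that the radii are bounded above and away from zero, and that \eqref{A} and \eqref{B} hold at all times. The total variation distance $u_n$ between the laws of the twins satisfies $u_n\le\varrho u_{n-1}+C\Delta$, so it is $O(\Delta)$. Hence
\begin{equation}\label{eq:VD}
 c\,\E D_n^2-C\Delta^2\le V_l(n)\le C\,\E D_n^2 .
\end{equation}
For large $l$ and $m\ge C\log(1/\Delta)$, we obtain $\bar V_l(m)\ge c\Delta$, with a matching upper bound under \eqref{Mo}.

\paragraph{Tori and cylinders.} The proof uses only the form \eqref{eq:p}, so it also covers a moving sensor. With independent targets and a product potential, for instance with $K=1$, the angle of a target observed by a range sensor evolves on its own. Part (i) then applies to any window in which one target stays on circles satisfying \eqref{A} and \eqref{B}, whatever happens to the others. The switching test of \citep{bdj} cannot show the effect, since no target there stays on a circle for more than two consecutive observations.

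\subsection{Exact bridges}\label{sec:exact}

The loss is not caused by fitting errors. With exact bridges, each particle has exactly the law of the filter at its level, and the conditions of Theorem~\ref{thm:slip} can be proved.

\begin{theorem}\label{thm:exact}
Consider the model \eqref{eq:ou}, with exact bridges and the synchronous coupling. Let $0<r_-<r_+<e^\zeta r_-$. There exists $\varepsilon_0>0$ such that, for any sensor with $0<|o|\le\varepsilon_0$, there are $c,C,l_0$ for which the following holds.
\begin{enumerate}
\item[(i)] For any sequence of radii in $[r_-,r_+]$, any $l\ge l_0$ and any $m\ge C\log(1/\Delta_l)$,
\[
 c\,\Delta_l\le\bar V_l(m)\le C\Delta_l .
\]
\item[(ii)] For almost every data record generated by \eqref{eq:ou} and any $l\ge l_0$,
\[
 \limsup_{n\to\infty}V_l(n)\ge c\,\Delta_l .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. In (ii), the cut may be placed anywhere when the resultant vanishes.

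In the cost model of \citep{bdj}, a pair of twins costs of order $\Delta_l^{-1}$ per observation, and the finest step is of order $\epsilon$. In the setting of (i), the optimal allocation for a time-averaged error $\epsilon$ therefore costs of order $\epsilon^{-2}|\log\epsilon|^2$ per observation, as soon as the horizon exceeds $C|\log\epsilon|$.

\subsection{Why another sampler does not restore the rate}\label{sec:online}

One might hope to escape by placing the cut elsewhere, or by giving up common random numbers. We call \emph{online coupling} any pair $(\xi_n,\tilde\xi_n)$ adapted to a filtration $(\mathcal F_n)$ such that, given $\mathcal F_{n-1}$, the laws of $\xi_n$ and $\tilde\xi_n$ are $p_{\theta_n}(\xi_{n-1},\cdot)$ and $p_{\tilde\theta_n}(\tilde\xi_{n-1},\cdot)$. This includes the synchronous coupling of any sampler, and the optimal transport between the two moves. The coupling may depend on the level, on the whole past and on all the data.

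We take $\omega=0$ and $\zeta=\sigma^2=\delta$ in \eqref{eq:ou}. This is the process $dX_t=-X_t\,dt+dW_t$ observed every $\delta$ units of time.

\begin{theorem}\label{thm:online}
Let $o\ne0$, let $r_n=1$ for all $n$, and use exact bridges. For any $q\in\,]1,2[$ there exists $\delta_0>0$ with the following property. For any $\delta\le\delta_0$ there are $c>0$ and $l_0$ such that every online coupling at a level $l\ge l_0$ satisfies
\[
 \liminf_{m\to\infty}\bar V_l(m)\ge c\,\Delta_l^{\,q}.
\]
\end{theorem}

A maximal coupling of the two moves gives $\Pb(\xi_n\ne\tilde\xi_n)\le\varrho\,\Pb(\xi_{n-1}\ne\tilde\xi_{n-1})+C\Delta$, and so achieves the rate one. The best long-run rate therefore tends to one as $\delta\to0$.

By Lemma~\ref{lem:stab}, applied to the sequence of filters and to its shift, $\theta_n$ converges at level $l$ to some $\theta^{[l]}$. The same lemma gives $\|\theta^{[l]}-\theta\|\le C\Delta_l$, where $\theta=(a,f)$ is the stationary bridge of the undiscretized model. The following lemma, proved in Appendix~\ref{app:frequent}, provides test functions that force every coupling to expand small gaps in $L^q$. Let $q':=q/(q-1)$.

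\begin{lemma}\label{lem:dual}
For small $\delta$, there exist $\lambda>1$, a smooth function $g>0$ on $\T$, and functions $\phi_x(y)$, smooth on $\T^2$, such that for any $x$,
\[
 P_\theta\big(|\phi_x'/g|^{q'}\big)(x)\le1,\qquad(P_\theta\phi_x)'(x)\ge\lambda g(x).
\]
The derivatives are taken with the index $x$ held fixed.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
The bound \eqref{eq:VD} holds for any coupling, by Lemma~\ref{lem:stab}. If the claim fails, there are therefore couplings, along a sequence of levels $l\to\infty$, with $\liminf_mm^{-1}\sum_{n<m}\E D_n^2=o(\Delta^q)$.

At each such level, take a weak limit of the time averages of the laws of $(\xi_n,\tilde\xi_n,\xi_{n+1},\tilde\xi_{n+1})$, along a sequence achieving the lower limit. This gives a random vector $(x,\tilde x,y,\tilde y)$ in which $(x,\tilde x)$ and $(y,\tilde y)$ have the same law. Given $(x,\tilde x)$, the laws of $y$ and $\tilde y$ are $p_{\theta^{[l]}}(x,\cdot)$ and $p_{\theta^{[l-1]}}(\tilde x,\cdot)$. The gaps $D$ and $D^+$ of the two pairs satisfy $\E D^2=o(\Delta^q)$.

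\emph{The gap is of order $\Delta$ in $L^q$.} Let $Q:=D^2+\E[(D^+)^2\,|\,x,\tilde x]$. For $\phi\in C^2(\T)$, Taylor's formula applied to the conditional mean of $\phi(\tilde y)-\phi(y)$ gives
\begin{equation}\label{eq:weak}
 \E[\phi'(y)D^+\,|\,x,\tilde x]=(P_{\theta^{[l]}}\phi)'(x)\,D+(P_{\theta^{[l-1]}}-P_{\theta^{[l]}})\phi(\tilde x)+O(\|\phi\|_{C^2}Q).
\end{equation}
Take $\phi=\phi_x$ and $\lambda_1\in\,]1,\lambda[$. For large $l$, Lemma~\ref{lem:dual} and H\"older's inequality give
\[
 \lambda_1g(x)|D|\le\E\big[|g(y)D^+|^q\,\big|\,x,\tilde x\big]^{1/q}+C(\Delta+Q).
\]
Taking $L^q$ norms, we find $(\lambda_1-1)\|g(x)D\|_q\le C(\Delta+\|Q\|_q)$. Since $Q$ is bounded, $\|Q\|_q^q\le C\,\E D^2=o(\Delta^q)$. Hence $\|D\|_q\le C\Delta$.

\emph{Passing to the limit.} Along a subsequence, $(x,D/\Delta,y,D^+/\Delta)$ converges in law to a vector $(x,Z,y,Z^+)$, with $Z\in L^q$. We may also assume that $(\theta^{[l-1]}-\theta^{[l]})/\Delta\to\dot\theta$ in $\Cx\times C^2$. By \eqref{eq:detune}, $\re(\dot a/a)\ne0$. The pairs $(x,Z)$ and $(y,Z^+)$ have the same law, and $y$ has the law $p_\theta(x,\cdot)$ given $(x,Z)$.

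Divide \eqref{eq:weak} by $\Delta$ and test against bounded continuous functions of $(x,D/\Delta)$. The rescaled gaps are uniformly integrable, and $\E Q=o(\Delta)$. With $\dot P:=\partial_\theta P_\theta[\dot\theta]$, we get
\begin{equation}\label{eq:limit}
 \E[\phi'(y)Z^+\,|\,x,Z]=(P_\theta\phi)'(x)\,Z+\dot P\phi(x).
\end{equation}
By separability, this holds almost surely for all $\phi\in C^1(\T)$ at once.

\emph{The limit gap is a function of the position.} Let $z\in L^q(\T)$. By \eqref{eq:limit} with $\phi=\phi_x$, there is a bounded function $z^\ast$ such that
\[
 \E\big[\phi_x'(y)\{Z^+-z(y)\}\,\big|\,x,Z\big]=(P_\theta\phi_x)'(x)\,\{Z-z^\ast(x)\}.
\]
Lemma~\ref{lem:dual} and H\"older's inequality give
\[
 \|g(y)\{Z^+-z(y)\}\|_q\ge\lambda\,\|g(x)\{Z-z^\ast(x)\}\|_q .
\]
The law of $x$ is invariant for $P_\theta$, so it has a continuous positive density. Taking the infimum over $z$, the $L^q$ distance $\mathsf d$ from $g(x)Z$ to the closed subspace of functions of $x$ satisfies $\mathsf d\ge\lambda\mathsf d$. Hence $\mathsf d=0$, that is, $Z=z(x)$ and $Z^+=z(y)$ for some $z$.

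For almost every $x$, \eqref{eq:limit} now says that \eqref{eq:cont} holds in the sense of distributions, with $v=z(x)$. In particular, $z$ has a $C^1$ version. Lemma~\ref{lem:rigid} gives $\re(\dot a/a)=0$, a contradiction.
\end{proof}

\section{Proposed Remedy: Pooled Light Filters}\label{sec:pool}

Theorem~\ref{thm:online} concerns a particle that is moved from its own ancestor. We now let it use the ancestors of a small group. The two levels then differ through the average of the group. The mean part of this difference is forgotten at the rate at which the kernels mix, and its fluctuating part is small when the group is large.

\subsection{The pooled move}

In this section, $\M_n\subset\R^d$ is any product of spheres, of a type that may change with $n$, and with radii bounded above and away from zero. Let $p_n(x,\cdot)$ and $\tilde p_n(x,\cdot)$ be the densities of the two bridges with respect to the uniform law on $\M_n$, with operators $P_n$ and $\tilde P_n$. We assume that, for some $c_P$ and all $n,x,x'$,
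\begingroup\tagsleft
\begin{gather}
 \parbox{0.82\textwidth}{$p_n(x,\cdot)$ and $\tilde p_n(x,\cdot)$ are at least $1/c_P$, their $C^d$ norms are at most $c_P$, and $\|p_n(x,\cdot)-\tilde p_n(x',\cdot)\|_{C^d}\le c_P(|x-x'|+\Delta)$.}\label{P}\tag{P}
\end{gather}\endgroup
This holds for light bridges with any $K$ when the features are bounded and Lipschitz, the fits lie in a compact set, and both differ by $O(\Delta)$ between the levels.

For a density $\rho$ on $\M_n$, let $\mathsf S(\rho,u)$ be the point obtained by inverting, one after another, the conditional distribution functions of the usual spherical coordinates, with fixed poles and cuts. We split the $N$ particles into independent groups of size $G$. In each group, the particles start independently from $\pi_0$, and one step is
\begin{equation}\label{eq:pool}
 \rho_n:=\frac1G\sum_{j=1}^Gp_n(X_{n-1}^j,\cdot),\qquad X_n^i:=\mathsf S(\rho_n,U_n^i),\quad i\le G .
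\end{equation}
The two levels share the initial points and the independent uniform vectors $U_n^i$. For light bridges, $\rho_n$ is a mixture of $GK$ components of the original family. A step therefore costs about $G$ times as much as a step of the light filter.

\subsection{A time-uniform variance bound}

\begin{lemma}\label{lem:S}
If two densities $\rho,\tilde\rho$ are at least $1/c_P$ and have $C^1$ norms at most $c_P$, then $|\mathsf S(\rho,u)-\mathsf S(\tilde\rho,u)|\le C\|\rho-\tilde\rho\|_\infty$ for any $u$ in the open unit cube.
\end{lemma}

\begin{proof}
In spherical coordinates, the uniform law is a product of laws $w(t)\,dt$ on intervals $[0,\ell]$, with $w$ constant or proportional to a power of the sine. Let $g_0,g_1$ be continuous probability densities with respect to one such law, bounded below. Let $t_s$ be a given quantile of $g_s:=(1-s)g_0+sg_1$. Since $\int(g_1-g_0)w=0$,
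\[
 |\partial_st_s|=\frac{\big|\int_0^{t_s}(g_1-g_0)w\big|}{g_s(t_s)\,w(t_s)}\le C\|g_1-g_0\|_\infty\,\frac{\min\big(\int_0^{t_s}w,\int_{t_s}^\ell w\big)}{w(t_s)} .
\]
The last ratio is at most $\ell$, because $w$ is unimodal. The conditional density of each coordinate is bounded below, and it is Lipschitz, for the supremum norm, in $\rho$ and in the earlier coordinates. The lemma follows by induction on the coordinates.
\end{proof}

\begin{theorem}\label{thm:pool}
Each pooled particle $X_n^i$ has the same law as a particle of the light filter. Under \eqref{P}, there exist $G_0$ and $C$, depending only on $c_P$, $d$ and the bounds on the radii, such that for any $G\ge G_0$, any multiple $N$ of $G$ and any Lipschitz function $\varphi$,
\[
 \sup_{n\ge1}\Var\Big(\frac1N\sum_{i=1}^N\big\{\varphi(X_n^i)-\varphi(\tilde X_n^i)\big\}\Big)\le C\,G\,\|\varphi\|_{\Lip}^2\,\frac{\Delta^2}N .
\]
\end{theorem}

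\begin{proof}
By \eqref{eq:pool} and induction, the law of $X_n^i$ is $\E\rho_n=\pi_0P_1\cdots P_n$. This is the first claim.

Consider one group, and let $e_n:=\rho_n-\tilde\rho_n$ and $\mathcal E_n:=(\E\|e_n\|_\infty^2)^{1/2}$. We have $\mathcal E_1\le c_P\Delta$. Given the history $\mathcal F_{n-1}$, the functions
\[
 A^i:=p_{n+1}(X_n^i,\cdot)-\tilde p_{n+1}(\tilde X_n^i,\cdot),\qquad i\le G,
\]
are independent, with mean $e_nP_{n+1}+\tilde\rho_n(P_{n+1}-\tilde P_{n+1})$. Their average is $e_{n+1}$. Hence $e_{n+1}=e_nP_{n+1}+\varepsilon_{n+1}$, with
\[
 \varepsilon_{n+1}:=\tilde\rho_n(P_{n+1}-\tilde P_{n+1})+\frac1G\sum_{i=1}^G\big(A^i-\E[A^i\,|\,\mathcal F_{n-1}]\big).
\]
By \eqref{P} and Lemma~\ref{lem:S}, $\|A^i\|_{C^d}\le C(\|e_n\|_\infty+\Delta)$. The centered terms are orthogonal in the Hilbert space of square-integrable random elements of the Sobolev space $H^d(\M_{n+1})$, whose norm dominates the supremum norm. Therefore
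\[
 \big(\E\|\varepsilon_{n+1}\|_\infty^2\big)^{1/2}\le C\Delta+CG^{-1/2}\mathcal E_n .
\]

The functions $e_1$ and $\varepsilon_p$ have integral zero. For such a function $\phi$, the lower bound on the densities contracts the $L^1$ norm at each step, and the upper bound then gives $\|\phi P_{p+1}\cdots P_n\|_\infty\le C\varrho^{n-p}\|\phi\|_\infty$. Summing over $p$, we find
\[
 \mathcal E_n\le C_2\Delta+C_2G^{-1/2}\max_{p<n}\mathcal E_p .
\]
For $G\ge G_0:=4C_2^2$, induction gives $\mathcal E_n\le2C_2\Delta$. By Lemma~\ref{lem:S}, $\E|X_n^i-\tilde X_n^i|^2\le C\Delta^2$ for all $n$. The increment averages $N/G$ independent group means, each with second moment at most $C\|\varphi\|_{\Lip}^2\Delta^2$.
\end{proof}

The size $G_0$ does not depend on $l$, $n$ or $N$. Suppose that \eqref{P} holds for all consecutive levels. The proof then also shows that the level-$l$ means converge at the rate $\Delta_l$, uniformly in $n$. The complexity theorem of \citep{giles} thus gives a cost $O(\epsilon^{-2})$ per observation to estimate their limit within $\epsilon$, uniformly in time. This count treats a one-dimensional inversion as one operation, and it leaves out the fits.

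\section{Discussion}\label{sec:discussion}

Removing resampling removes one source of rare large gaps between twins. On circles the topology supplies another, of the same order, after logarithmically many observations. The mechanism is absent in the linear Gaussian setting of \citep[\S4.2]{bdj}, where each move is a strict contraction in whitened coordinates. Stability of the filter does not prevent it, because stability concerns laws and the slips concern pairs of paths. Pooling works because it makes the gap between twins depend on a distance between laws.

The results have several limits. All of them condition on the fits, and pooling neither reduces the fitting bias nor controls the variance due to random fits. The lower bounds are proved for linear dynamics on circle factors. Theorem~\ref{thm:slip} says nothing when \eqref{eq:wind} fails, and Theorem~\ref{thm:online} uses a constant data record. For simulated data we bound only the upper limit in time, since the condition \eqref{eq:wind} is verified only on stretches of the record. The constants are not explicit: with concentrated kernels, $c$ in Theorem~\ref{thm:slip} may be small and $G_0$ may be large. We have run no numerical experiments. The long-time rate of the unpooled filter on spheres of dimension two and higher remains open.

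\appendix

\section{Estimates on Exact Bridges}\label{app:exact}

The first lemma is the standard stability of filters and of Schr\"odinger potentials in Hilbert's projective metric \citep{birkhoff,chen}, in the form that we need.

\begin{lemma}\label{lem:stab}
Consider two sequences of coefficients $(a_n,b_n,\gamma_n)$, $n>n_0$, bounded by a common constant and within $\varepsilon$ of each other. Let $\pi_n,\pi_n^\circ$ be their filters, started from arbitrary laws at time $n_0$, and let $f_n,f_n^\circ$ be their exact potentials. For $n\ge n_0+2$,
\[
 \osc\log(\pi_{n-1}/\pi_{n-1}^\circ)+\|f_n-f_n^\circ\|_{C^3}\le C(\varepsilon+\varrho^{n-n_0}).
\]
If the initial laws agree, the bound $C\varepsilon$ holds for all $n>n_0$. The potentials belong to a compact set $\mathcal C\subset C^3(\T)$ of real-analytic functions.
\end{lemma}

\begin{proof}
Birkhoff's inequality states that, for a positive kernel $k$ with $\sup k/\inf k\le C$, a finite measure $\mu$ and a bounded function $\phi$,
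\begin{equation}\label{eq:birk}
 \osc\log\frac{\int k(x,\cdot)e^{\phi(x)}\mu(dx)}{\int k(x,\cdot)\mu(dx)}\le\varrho\osc(\phi),
\end{equation}
with $\varrho<1$ depending only on $C$. Hence $u_n:=\osc\log(\pi_n/\pi_n^\circ)$ satisfies $u_n\le\varrho u_{n-1}+C\varepsilon$, and $u_{n_0+1}\le C$. This gives the bounds on the filters.

The constraint $\pi_{n-1}P_n=\pi_n$ reads
\begin{equation}\label{eq:sink}
 f_n(y)=\log\pi_n(y)-\log\int\frac{e^{\langle a_ne^{ix},e^{iy}\rangle}}{\int e^{\langle a_ne^{ix},e^{it}\rangle+f_n(t)}dt}\,\pi_{n-1}(dx).
\end{equation}
By \eqref{eq:birk}, the right side is a strict contraction in $f_n$ for the oscillation. This gives existence, uniqueness up to a constant, and $\osc(f_n-f_n^\circ)\le C(\varepsilon+u_{n-1}+u_n)$.

Up to constants, both logarithms in \eqref{eq:sink} have the form $\log\int e^{\langle\kappa(x),e^{iy}\rangle}\mu(dx)$, with $|\kappa|\le C$ and $\mu$ a probability measure. The $C^3$ distance between two such functions is at most $C\{\|\kappa-\kappa^\circ\|_\infty+\osc\log(d\mu/d\mu^\circ)\}$, which gives the bound in $C^3$. These functions are analytic. They form a compact set, as the continuous image of the probability measures on a closed disc.
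\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(i) Let $l$ be large. Then $|a_n|$ lies in a fixed interval $[a_-,a_+]\subset\,]0,\infty[$, $|\gamma_n|\le1$, and $c|o|\le|b_n|\le C|o|$. Lemma~\ref{lem:stab}, applied to the two levels, and \eqref{eq:detune} give \eqref{B}. For $o=0$, the filters are uniform and $f_n=0$. Comparing with this case gives
\begin{equation}\label{eq:small}
 \osc\log\pi_{n-1}+\|f_n\|_{C^3}\le C|o| .
\end{equation}

We next bound $\hat f_n:=(2\pi)^{-1}\int f_n(y)e^{iy}dy$ from below, by computing $\int e^{iy}\pi_n(y)\,dy$ in two ways. Let $u:=a_n/|a_n|$ and $A:=I_1(|a_n|)/I_0(|a_n|)\in\,]0,1[$, with $I_j$ the modified Bessel functions. When $x$ is uniform and $y\sim p_{(a_n,0)}(x,\cdot)$, we have
\[
 \E[e^{iy}\,|\,x]=Aue^{ix},\qquad\E[ue^{ix}\,|\,y]=Ae^{iy}.
\]
We expand around this law, using \eqref{eq:small} and $\gamma_n=|\gamma_n|u$. The identity $\pi_n=\pi_{n-1}P_n$ and the recursion with kernel \eqref{eq:k} give, respectively,
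\begin{align*}
 \int e^{iy}\pi_n(y)\,dy-Au\int e^{ix}\pi_{n-1}(x)\,dx&=(1-A^2)\hat f_n+O(|o|^2)\\
 &=\tfrac12(1-|\gamma_n|A)\,b_n+O(|o|^2).
\end{align*}
Since $|\gamma_n|\le1$, we get $|\hat f_n|\ge|b_n|/4-O(|o|^2)\ge c|o|$ for small $|o|$.

The parameters of both levels thus lie in the compact set
\[
 \Theta:=\big\{(a,f):a_-\le|a|\le a_+,\ f\in\mathcal C,\ \|f\|_{C^3}\le C|o|,\ |\hat f|\ge c|o|\big\}.
\]
A function with $\hat f\ne0$ is not invariant under any nontrivial rotation. For $f=0$ we have $\partial_xT_\theta=1$. For small $|o|$, the set $\Theta$ therefore satisfies \eqref{eq:wind} and \eqref{Mo}. Theorem~\ref{thm:slip} and \eqref{eq:VD} give (i).

(ii) The signal at integer times is a positive Harris recurrent chain with a positive transition density. Almost surely, the record therefore contains infinitely many stretches of any given length with radii in $[r_-,r_+]$. Let $\Delta\le|o|$. After $C\log(1/\Delta)$ steps of such a stretch, the term $\varrho^{n-n_0}$ in Lemma~\ref{lem:stab} is at most $\Delta$. All the estimates above then hold on the rest of the stretch, with larger constants, and so does \eqref{eq:VD}. Theorem~\ref{thm:slip}(i) does not depend on the law of the twins at the start of the window. Every long enough stretch thus contains a time with $V_l(n)\ge c\Delta$.
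\end{proof}

\section{Proof of Lemma~\ref{lem:dual}}\label{app:frequent}

Constants do not depend on $\delta$ in this appendix. By rotation we take $o>0$. With $F:=e^{-\delta}$, the coefficients are
\[
 a=1/\sinh\delta\to\infty,\qquad b=-2o/(1+F),\qquad\gamma=F .
\]
Let $\mathcal K$ be the convolution with the von Mises density of concentration $a$. Its Fourier multipliers are $\mathcal K_j=I_{|j|}(a)/I_0(a)>0$, and they decrease in $|j|$. The density is even, with second moment $a^{-1}+O(a^{-2})$ and fourth moment $O(a^{-2})$. Hence, uniformly over bounded subsets of $C^5$,
\begin{equation}\label{eq:heat}
 \mathcal K\phi=\phi+\phi''/(2a)+O(a^{-2})\quad\text{in }C^1 .
\end{equation}

\paragraph{The stationary filter.} Write it as $\pi\propto e^{b\cos}\chi$, with $\|\chi\|_{L^2}=1$. Then $\Lambda\chi=\mathcal K(e^w\chi)$ for some $\Lambda>0$, where $w:=(1-F)b\cos$. Note that $a(e^w-1)\to-o\cos$ in every $C^j$. Jensen's inequality gives $\log\Lambda+\log\chi\ge\mathcal K(w+\log\chi)$, and integrating gives $\Lambda\ge1$. Also $\Lambda\le e^{\|w\|_\infty}$, so $a(\Lambda-1)$ is bounded.

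Summing the recurrence $I_{k-1}-I_{k+1}=(2k/a)I_k$ over $1\le k<j$ gives $\mathcal K_j^{-1}-1\ge j(j-1)/(2a)$. By \eqref{eq:heat}, $1-\mathcal K_1\sim1/(2a)$. For $j\ne0$, the $j$-th Fourier coefficient of $\chi$ is that of $(e^w-1)\chi$ multiplied by
\[
 \frac{\mathcal K_j}{\Lambda-\mathcal K_j}\le\frac{Ca}{j^2}.
\]
Therefore $\|\chi\|_{H^{s+2}}\le C_s\|\chi\|_{H^s}$, and $\chi$ is bounded in every $C^j$.

By \eqref{eq:heat}, any limit of $\chi$ as $\delta\to0$ is a nonnegative, nonzero solution of $\frac12\chi''-(o\cos)\chi=\Lambda_0\chi$, for some constant $\Lambda_0$. It is positive, since a zero would be a double zero. Thus $\log\pi$ is bounded in every $C^j$ for small $\delta$. No limit of $\log\pi$ is constant, because $e^{o\cos}$ does not solve this equation.

\paragraph{The stationary potential.} Since $\mathcal K$ is symmetric and the bridge from $\pi$ to $\pi$ is unique, its two potentials agree up to a constant factor. So $f+\log\mathcal Ke^f=\log\pi$ up to a constant, and $P:=P_\theta$ is given by $P\phi=\mathcal K(e^f\phi)/\mathcal Ke^f$. This operator is a self-adjoint contraction of $L^2(\pi)$, and it is positive semidefinite because $\mathcal K_j>0$. Hence $\|\phi\|_{L^2}\le C\|(I+P)\phi\|_{L^2}$.

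The convolution commutes with differentiation, so $(P\phi)'=P\phi'+P(f'\phi)-Pf'\,P\phi$ and
\[
 (I+P)f'=(\log\pi)',\qquad(I+P)f''=(\log\pi)''-P(f'^2)+(Pf')^2 .
\]
The first identity bounds $\|f'\|_{L^2}$. The second gives
\[
 \|f''\|_{L^2}\le C+C\|f'\|_\infty\le C+C\|f''\|_{L^2}^{1/2},
\]
which bounds $\|f''\|_{L^2}$. For $j\ge3$, the function $(I+P)f^{(j)}-(\log\pi)^{(j)}$ is a sum of products of terms $P(f^{(j_1)}\cdots f^{(j_k)})$, of total order $j$ and with each $j_i<j$. Each product contains $f^{(j-1)}$ at most once. By induction, $f$ is bounded in every $H^j$.

It is enough to prove the lemma for small $\delta$ along any sequence on which $f$ converges in every $C^j$. The limit $f_0$ is not constant, since $2f_0$ is a limit of $\log\pi$ up to a constant. By \eqref{eq:heat}, uniformly over bounded subsets of $C^5$,
\begin{equation}\label{eq:gen}
 P\phi=\phi+a^{-1}L\phi+o(a^{-1})\quad\text{in }C^1,\qquad L\phi:=\tfrac12\phi''+f_0'\phi' .
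\end{equation}
Expansions of this type are known for bi-stochastic kernels \citep{marshall}.

\paragraph{The test functions.} Let $h>0$ be the principal periodic eigenfunction of $L+qf_0''$, with eigenvalue $\nu$. It is not constant, since $f_0''$ is not. With $s:=1/q$, multiplying $Lh+qf_0''h=\nu h$ by $h^{s-1}$ gives
\[
 \nu h^s=\tfrac12h^{s-1}h''+q\,(f_0'h^s)' .
\]
The last term integrates to zero around the circle, so that
\[
 \nu\int_\T h^s=\frac{1-s}2\int_\T h^{s-2}h'^2>0 .
\]

Let $\vartheta$ be a smooth probability density on $\T$ that vanishes on $[-1,1]$. Let $g:=h^{1/q}$, and define a periodic function $\phi_x$ by $\phi_x(0)=0$ and
\[
 \phi_x':=h-\Big(\int_\T h\Big)\,\vartheta(\cdot-x).
\]
Within distance one of $x$, we have $\phi_x'=h$ and $|\phi_x'/g|^{q'}=h$. The rest of the circle has mass $O(a^{-2})$ under $p_\theta(x,\cdot)$. By \eqref{eq:gen}, at the point $x$ and uniformly in $x$,
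\[
 (P\phi_x)'=h+\frac{Lh+f_0''h}a+o(a^{-1}),\qquad P\big(|\phi_x'/g|^{q'}\big)=h+\frac{Lh}a+o(a^{-1}).
\]
It follows that
\[
 \frac{(P\phi_x)'(x)}{P\big(|\phi_x'/g|^{q'}\big)(x)^{1/q'}}=g(x)\Big(1+\frac\nu{qa}+o(a^{-1})\Big).
\]
Dividing $\phi_x$ by the denominator proves the lemma, with $\lambda:=1+\nu/(2qa)$. \qed

\end{document}
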